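# The Worst Case of Quadratic Outer Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fletcher and Leyffer (1994) showed that outer approximation can visit every integer assignment of a convex Mixed Integer NonLinear Program (MINLP). As a remedy they added the Hessian of the Lagrangian to the master problem. We show that the resulting quadratic algorithm can be exponentially slower than the linear one. On an explicit problem with three variables, one convex quadratic constraint and $O(\log N)$ bits of data, it takes $N+1$ iterations from a starting point at which the linear algorithm takes two.

The worst case is then determined up to logarithmic factors. Let a fixed number $p$ of integer variables range over a box $Y$, and let the problem functions be convex polynomials of bounded degree. With an $l_1$ or $l_\infty$ Phase I, the quadratic algorithm takes at most $|Y|^{(p-1)/(p+1)}$ iterations times a power of $\log(4R|Y|)$. Here $R$ bounds the spread of the subproblem values relative to the tolerance, and the ratios of the infeasibilities. For every $p\ge2$ the exponent is attained by problems of polylogarithmic size with a single quadratic constraint.

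The same upper bound holds for the linear algorithm on all smooth convex problems. For the quadratic algorithm it does not: an analytic convex objective can make it visit the whole of $Y$.

**Key words:** Mixed integer nonlinear programming, outer approximation, second order information, worst case complexity, integer points in convex position.

## 1 Introduction

Outer approximation, due to Duran and Grossmann [7], solves a convex MINLP by alternating between a continuous subproblem and a master problem built from linearizations. Fletcher and Leyffer [8] extended it to problems of the form

$$
\mathrm P\left\{\begin{array}{ll}\min\limits_{x,y}&f(x,y)\\ \text{subject to}&g(x,y)\le0\\ &x\in X,\ y\in Y.\end{array}\right.
$$

We work under their assumptions, and take the integer variables to range over a box.

**A1** $X$ is a nonempty polytope, and $f$ and the components of $g$ are convex.

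**A2** $f$ and $g$ are continuously differentiable, and twice so whenever Hessians are used.

**A3** A constraint qualification holds at the solution of each feasible subproblem obtained by fixing $y$.

**A4** $Y=\prod_{k=1}^p\{0,1,\dots,N_k\}$ with every $N_k\ge1$.

Fletcher and Leyffer gave a univariate example, on a geometrically spaced discrete set, in which every assignment is visited. They attributed this to the absence of curvature from the master problem, and proposed *quadratic outer approximation*, whose master objective contains the Hessian of the Lagrangian. It solves their example in two iterations. They recommend it chiefly when the integer variables take many values and enter nonlinearly.

This paper determines how much the modification can guarantee. The following problem, in which $\tau_k=k(k+1)/2$, is of exactly the recommended kind:

$$
\mathrm E_N\left\{\begin{array}{ll}\min\limits_{x,y}&y_1+y_2+x\\ \text{subject to}&N(y_1^2+y_1-2y_2)+\tfrac12\le x\\ &0\le x\le N^3+N^2+1\\ &y\in\{0,\dots,N\}\times\{0,\dots,\tau_N\}.\end{array}\right.
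$$

From $y^0=(N,\tau_N)$ the linear algorithm takes two iterations, and the quadratic algorithm takes $N+1\ge|Y|^{1/3}$. We prove that the exponent $1/3$ is the worst possible for two integer variables, and that for $p$ variables the exponent is $(p-1)/(p+1)$. These statements concern polynomial problem functions of bounded degree and an $l_1$ or $l_\infty$ Phase I. They ignore powers of $\log|Y|$ and of the logarithm of a range parameter $R$ defined in Section 3.

The closest earlier lower bound is that of Hijazi, Bonami and Ouorou [11], see also Lubin et al. [13]. They give a ball for which $2^p$ linearizations are needed to exclude the vertices of the unit cube. That example requires $p$ to grow, and it is hard for both algorithms because no small set of cuts suffices. In all our examples the cuts from two subproblems suffice, so the delay is caused entirely by the curvature term. Nor is the delay explained by oracle lower bounds, which in fixed dimension are logarithmic in the size of the box (see Basu [2]). Tamm, Eichfelder and Kronqvist [15] give a further small example on the effect of the starting point.

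Later second order methods, such as those of Kronqvist, Bernal and Grossmann [12] and Ghezzi et al. [9], add a level constraint and use a linear master problem as well. They are proved to terminate finitely, and our examples make no claim about them. For the quadratic algorithm of [8] we know of no earlier upper bound better than $|Y|$, and of no earlier example on which it is exponentially slower than the linear algorithm.

Section 2 proves a counting result for integer points. Section 3 states the algorithms and derives the upper bound. Section 4, which can be read without Section 2, analyses $\mathrm E_N$, gives matching examples for every $p\ge2$, and gives a zero–one problem on which all $2^p$ assignments are visited. Section 5 shows that the restriction to polynomials of bounded degree cannot simply be dropped.

We write $z=(x,y)$ and use superscripts for iterations, so that $f^i=f(z^i)$. Logarithms are to base 2. We set $\alpha_r=(r-1)/(r+1)$ for $r\ge1$ and $\alpha_0=0$.

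## 2 Integer points in nearly convex position

Andrews [1] proved that a full-dimensional lattice polytope of volume $V$ in $\mathbb R^p$ has $O(V^{\alpha_p})$ vertices; see [5] for a recent exposition. The iterates of outer approximation need not be in convex position, so a version with a weaker hypothesis is required. The vertices of a polytope, with strictly supporting normals $s^i$, satisfy the second condition in (1) below with $\kappa=1$. Larger values of $\kappa$ allow points to lie on the wrong side of one another's hyperplanes.

The proof combines two known devices. One is to subdivide according to position plus slope, as in Minty [14] and Dudley [6]. The other is that integer points in a small enough cell lie in a hyperplane, as in the determinant method of Bombieri and Pila [4].

**Lemma 1** *Let $\kappa,\rho\ge1$. Suppose that points $y^i\in Y$ and vectors $s^i\in\mathbb R^p$ satisfy*

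$$
1\le J_{ij}\le\rho,\qquad |s^i\cdot(y^i-y^j)|\le\kappa J_{ij}\qquad(i\ne j),\tag{1}
$$

*where $J_{ij}=(s^i-s^j)\cdot(y^i-y^j)$. Then the number of points is at most $|Y|^{\alpha_p}(\log(4\rho|Y|))^C$, where $C$ depends only on $p$ and $\kappa$.*

**Proof:**
The letter $C$ denotes constants depending only on $p$ and $\kappa$. Put $\Lambda=\log(4\rho|Y|)\ge2$, so that constant factors can be absorbed in powers of $\Lambda$.

Let $S\subset Y$ have affine dimension $r\ge1$. On the linear space parallel to its affine hull, normalize the determinant so that a basis of the integer vectors in that space has determinant $\pm1$. Let $V(S)$ be the largest value of $|\det(e_1,\dots,e_r)|$, where $e_1,\dots,e_r$ are the edges leaving one vertex of a simplex with vertices in $S$. For a single point put $V=1$.

This determinant counts the integer points in the half-open parallelepiped spanned by the edges, and the count cannot decrease when a simplex is extended by further vertices. Hence, whatever the dimensions,

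$$
1\le V(S')\le V(S)\le V(Y)\le p!\,|Y|\qquad(\emptyset\neq S'\subset S).
$$

By Cramer's rule, every point of $S$ has coordinates in $[-1,1]^r$ with respect to the vertex and edges of a maximal simplex. In particular $|S|\le3^rV(S)$.

We prove by induction on $r$ that every subset $S$ of the given points with affine dimension $r$ satisfies

$$
|S|\le\Lambda^{C}V(S)^{\alpha_r}.\tag{2}
$$

This implies the lemma. The case $r=0$ is trivial, so let $r\ge1$.

*Step 1: normalizing the slopes.* Let $e_1,\dots,e_r$ be the edges of a maximal simplex of $S$, and put $\beta_i=\max_a|s^i\cdot e_a|$. By (1), $\beta_i\le2\kappa\rho$. Also $1\le J_{ij}\le2r(\beta_i+\beta_j)$, so at most one point has $\beta_i<1/(4r)$. Discard it.

Divide the other points into at most $C\Lambda$ classes, in each of which

- there is a vector $e\in\{\pm e_1,\dots,\pm e_r\}$ with $s^i\cdot e=\beta_i$ for all members, and
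- all $\beta_i$ lie in an interval $[\beta,(1+\frac1{4\kappa})\beta]$.

Fix a class and put $u^i=s^i/\beta_i$. Since $1-\frac1{4\kappa}\le\beta/\beta_i\le1$, condition (1) gives $\beta(u^i-u^j)\cdot(y^i-y^j)\ge J_{ij}/2>0$ for $i\ne j$. Therefore

$$
u^i\cdot e=1,\qquad |u^i\cdot(y^i-y^j)|\le2\kappa\,(u^i-u^j)\cdot(y^i-y^j).\tag{3}
$$

If $r=1$, then $y^i-y^j$ is a multiple of $e$ and $(u^i-u^j)\cdot(y^i-y^j)=0$. Each class is then a single point, and (2) follows. Assume from now on that $r\ge2$. Classes of dimension less than $r$ are covered by the induction hypothesis, so it suffices to bound a class of dimension $r$.

*Step 2: a measure of size.* For an $r$-dimensional subset $A$ of the class define

$$
h(A)=\max|(u^i-u^j)\cdot(y^k-y^l)|,
$$

$$
W(A)=h(A)\,\max|\det(y^{k_1}-y^{k_0},\dots,y^{k_{r-1}}-y^{k_0},e)|,
$$

where both maxima are over points of $A$. Both are positive. Coordinates in the basis $e_1,\dots,e_r$ show that $h(A)\le4r$ and $W(A)\le CV(S)$.

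Relabel so that the second maximum is attained by $d_a=y^a-y^0$, $a=1,\dots,r-1$. For the points of $A$ write

$$
y^i=y^0+\sum_a\xi^i_ad_a+\zeta_ie,\qquad m^i_a=(u^i-u^0)\cdot d_a/h(A).
$$

Then $\xi^i,m^i\in[-1,1]^{r-1}$. By (3), $|u^0\cdot(y^i-y^0)|\le2\kappa h(A)$ for every point of $A$. Applying $u^0$ to the expansion of $y^i-y^0$ therefore gives $|\zeta_i|\le2r\kappa h(A)$. It follows that

$$
V(A)\le CW(A).\tag{4}
$$

*Step 3: subdivision.* Because $(u^i-u^j)\cdot e=0$,

$$
(u^i-u^j)\cdot(y^k-y^l)=h(A)\,(m^i-m^j)\cdot(\xi^k-\xi^l).\tag{5}
$$

In particular $(m^i-m^j)\cdot(\xi^i-\xi^j)\ge0$, and so

$$
\|\xi^i-\xi^j\|_2^2+\|m^i-m^j\|_2^2\le\|(\xi^i+m^i)-(\xi^j+m^j)\|_2^2.
$$

Given an integer $t\ge1$, cut $[-2,2]^{r-1}$ into $t^{r-1}$ equal cubes, and partition $A$ according to the cube containing $\xi^i+m^i$. Within a part $A'$, both the $\xi^i$ and the $m^i$ have diameter at most $\delta=4\sqrt r/t$. If $A'$ has dimension $r$, then (5) gives $h(A')\le\delta^2h(A)$, and Hadamard's inequality gives

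$$
W(A')\le\delta^{r+1}W(A)\le Ct^{-(r+1)}W(A).\tag{6}
$$

*Step 4: recursion.* Let $\Lambda'$ be a power of $\Lambda$ for which (2) holds in all dimensions below $r$. Put $\sigma=(\alpha_r-\alpha_{r-1})/(r-1)\in(0,1)$. Choose a constant $W_0\ge2$ such that, with the constant of (6), $CW^{1-(r+1)\sigma}\le W^{1-\sigma}$ for $W\ge W_0$. We claim that, for a large enough constant $C_1$ and all $k\ge0$,

$$
\log W(A)\le(1-\sigma)^{-k}\log W_0\quad\Longrightarrow\quad|A|\le C_1^{k+1}\Lambda'\,W(A)^{\alpha_r}.\tag{7}
$$

Write $W=W(A)$. If $W\le W_0$, then $|A|\le3^rV(A)\le CW\le CW_0W^{\alpha_r}$. This includes the case $k=0$.

Otherwise subdivide with $t=\lceil W^\sigma\rceil$. By (4), the parts of dimension less than $r$ contain in total at most

$$
t^{r-1}\Lambda'(CW)^{\alpha_{r-1}}\le C\Lambda'W^{\alpha_r}
$$

points. Each other part has $W(A')\le W^{1-\sigma}$, so (7) applies to it with $k-1$ in place of $k$. By (6), these parts contain in total at most

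$$
t^{r-1}C_1^k\Lambda'\big(Ct^{-(r+1)}W\big)^{\alpha_r}\le CC_1^k\Lambda'W^{\alpha_r}
$$

points. Adding the two bounds proves (7).

Finally let $A$ be the whole class. Since $W(A)\le CV(S)\le C|Y|$, some $k\le C\log\Lambda$ is admissible in (7). Thus $|A|\le\Lambda^CV(S)^{\alpha_r}$, and summing over the classes proves (2).
□

In the application the slopes involve Lagrange multipliers, on which no bound is available. The next lemma needs a bound only on function values.

**Lemma 2** *Let $\kappa\ge1$ and $0<\epsilon\le\Delta$. Suppose that points $y^i\in Y$ and affine functions $\ell_i$ are given, and put $v^i=\ell_i(y^i)$ and $b_{ij}=v^j-\ell_i(y^j)$. Assume that for all $i\ne j$*

$$
b_{ij}\ge0,\qquad|v^i-v^j|\le\Delta,\qquad\max(\epsilon,|v^i-v^j|)\le\kappa(b_{ij}+b_{ji}).\tag{8}
$$

*Then the number of points is at most $|Y|^{\alpha_p}(\log(4|Y|\Delta/\epsilon))^C$, where $C$ depends only on $p$ and $\kappa$.*

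**Proof:**
Let $s^i$ be the gradient of $\ell_i$, so that $b_{ij}+b_{ji}=J_{ij}$. For fixed $i$, the system

$$
s\cdot(y^i-y^j)\ge\min\{s^i\cdot(y^i-y^j),\,2\Delta\}\qquad(j\ne i)
$$

is solved by $s=s^i$. Its coefficients are integers of modulus at most $|Y|$, and its right hand sides lie in $[-\Delta,2\Delta]$. Cramer's rule, applied to a minimal face, gives a solution with $\|s\|_\infty\le2\,p!\,|Y|^{p-1}\Delta$.

Replace each $s^i$ by such a solution, keeping $v^i$ fixed. The new $b_{ij}$ is at least the smaller of $\Delta$ and the old $b_{ij}$, so (8) still holds. Now

$$
\epsilon/\kappa\le J_{ij}\le4p\,p!\,|Y|^p\Delta,\qquad|s^i\cdot(y^i-y^j)|=|b_{ij}+v^i-v^j|\le(\kappa+1)J_{ij}.
$$

Lemma 1 applies to the vectors $\kappa s^i/\epsilon$.
□

## 3 The algorithms and an upper bound

Let NLP$(y)$ be problem P with $y$ fixed, and let $v(y)$ be its optimal value when it is feasible. Infeasibility is measured by the Phase I value

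$$
w(y)=\min_{x\in X}\|g(x,y)^+\|,
$$

where the norm is either $l_1$ or $l_\infty$ throughout. Iteration $i$ is called *feasible* if NLP$(y^i)$ is feasible.

At a feasible iteration, $x^i$ solves NLP$(y^i)$. By **A3** there is a multiplier $\lambda^i\ge0$ for which the Lagrangian $\mathcal L_i=f+\lambda^i\cdot g$ satisfies

$$
\mathcal L_i(z^i)=f^i,\qquad\nabla_x\mathcal L_i(z^i)\cdot(x-x^i)\ge0\quad\forall x\in X.\tag{9}
$$

At an infeasible iteration, $x^i$ attains $w(y^i)$. The optimality conditions give a subgradient $\lambda^i\ge0$ of $a\mapsto\|a^+\|$ at $g^i$ for which $\mathcal L_i=\lambda^i\cdot g$ satisfies the inequality in (9). Moreover $\mathcal L_i(z^i)=w(y^i)$, and $\mathcal L_i\le\|g^+\|$ everywhere.

Let $I^i$ be any set of constraint indices containing all $l$ with $\lambda^i_l>0$. This covers both options discussed in [8], namely linearizing all constraints or only the strongly active ones. For a tolerance $\epsilon>0$ the master problem is

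$$
\mathrm M^i\left\{\begin{array}{lll}\min\limits_{z,\eta}&\eta+q^i(z)\\ \text{subject to}&\eta\le\mathrm{UBD}-\epsilon\\ &\eta\ge f^j+\nabla f^j\cdot(z-z^j)&\text{feasible } j\le i\\ &0\ge g^j_l+\nabla g^j_l\cdot(z-z^j)&j\le i,\ l\in I^j\\ &x\in X,\ y\in Y,\end{array}\right.
$$

where UBD is the least $f^j$ over feasible $j\le i$. The *linear* algorithm takes $q^i=0$. The *quadratic* algorithm takes

$$
q^i(z)=\tfrac12(z-z^i)^T\nabla^2\mathcal L_i(z^i)(z-z^i).
$$

**Algorithm: Linear or Quadratic Outer Approximation [8]**

Start with a given $y^0\in Y$, $i=0$ and UBD $=\infty$.

1. Compute $x^i$ and $\lambda^i$, and update UBD.
2. If $\mathrm M^i$ is infeasible, stop.
3. Solve $\mathrm M^i$, and let $y^{i+1}$ and $\eta^{i+1}$ be the $y$ and $\eta$ components of the solution. Increase $i$ and return to step 1.

Ties may be broken arbitrarily. After an infeasible iteration we allow step 3 to return any feasible point of $\mathrm M^i$, so the choice of Hessian there is immaterial. The number of iterations is the number of assignments $y^i$ visited.

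The following facts are standard. Define

$$
\ell_i(y)=\mathcal L_i(z^i)+\nabla_y\mathcal L_i(z^i)\cdot(y-y^i).
$$

**Lemma 3** *Let $(x,y,\eta)$ be any feasible point of a master problem $\mathrm M^k$ with $k\ge i$.*

*(a) If $i$ is feasible then $\ell_i(y)\le\eta$. Also $\ell_i\le v$ at all feasible assignments.*

*(b) If $i$ is infeasible then $\ell_i(y)\le0$. Also $\ell_i\le w$ on $Y$.*

*In particular no assignment is visited twice.*

**Proof:**
By the inequality in (9), the linearization of $\mathcal L_i$ about $z^i$ is at least $\ell_i(y)$ whenever $x\in X$. Adding the cuts of iteration $i$ with weights $\lambda^i$, together with the objective cut in case (a), gives the first statements. The second statements follow from the convexity of $\mathcal L_i$. Finally $\ell_i(y^i)\ge\mathrm{UBD}$ in case (a), and $\ell_i(y^i)>0$ in case (b).
□

The degree of the problem functions enters through one inequality. If $\phi$ is a convex univariate polynomial of degree at most $D$, then

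$$
\tfrac12\phi''(0)\le K\int_0^1(1-t)\phi''(t)\,dt=K\big(\phi(1)-\phi(0)-\phi'(0)\big),\tag{10}
$$

where $K\ge1$ depends only on $D$. Indeed $\phi''\ge0$, and $\int_0^1(1-t)|\psi(t)|\,dt$ is a norm on the polynomials $\psi$ of degree at most $D$. For quadratics $K=1$.

**Lemma 4** *Consider the quadratic algorithm with $f$ and $g$ polynomials of degree at most $D$, or the linear algorithm with $K=1$. Let $i$ and $j$ be feasible iterations with $y^i\equiv y^j\pmod2$, where $i$ is not the last iteration. Then*

$$
f^i-f^j\le2(f^i-\eta^{i+1})+\tfrac K2\big(f^j-\ell_i(y^j)\big).
$$

**Proof:**
Apply (10) to $\mathcal L_i$ on the segment from $z^i$ to $z^j$. With (9) and $\mathcal L_i(z^j)\le f^j$, this gives

$$
q^i(z^j)\le K\big(f^j-\ell_i(y^j)\big).
$$

For the linear algorithm the same inequality follows from Lemma 3.

Put $\bar z=(z^i+z^j)/2$ and $\bar\eta=(f^i+f^j)/2$. The point $\bar z$ is feasible in P and $f(\bar z)\le\bar\eta$, so $(\bar z,\bar\eta)$ satisfies every cut in $\mathrm M^i$. If $\bar\eta\le\mathrm{UBD}-\epsilon$, then optimality in $\mathrm M^i$ and $q^i\ge0$ give

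$$
\eta^{i+1}\le\bar\eta+q^i(\bar z)=\bar\eta+\tfrac14q^i(z^j).
$$

Otherwise $\eta^{i+1}\le\mathrm{UBD}-\epsilon<\bar\eta$, and this bound holds again. Combining the two displayed inequalities proves the lemma.
□

Let $R\ge1$ be any number such that

$$
\begin{aligned}|v(y)-v(y')|&\le R\epsilon&&\text{for all feasible assignments }y,y',\\ w(y)&\le R\,w(y')&&\text{for all infeasible assignments }y,y'.\end{aligned}
$$

**Theorem 1** *Let **A1** to **A4** hold, and let Phase I use the $l_1$ or $l_\infty$ norm. If $f$ and $g$ are polynomials of degree at most $D$, then from any starting point the quadratic algorithm takes at most*

$$
|Y|^{\frac{p-1}{p+1}}\,\big(\log(4R|Y|)\big)^{C}\tag{11}
$$

*iterations, where $C$ depends only on $p$ and $D$. The linear algorithm satisfies (11), with $C$ depending only on $p$, whether or not $f$ and $g$ are polynomials.*

**Proof:**
We divide the iterations into a few classes to which Lemma 2 applies, and show that the remaining iterations occur in short runs.

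*Infeasible iterations.* Divide these into at most $1+\log R$ classes, in each of which $\omega\le w(y^i)<2\omega$ for some $\omega>0$. Within a class, Lemma 3 gives $b_{ik}=w(y^k)-\ell_i(y^k)\ge0$, and $b_{ik}\ge\omega$ if $i<k$. Lemma 2 applies with $\kappa=1$ and with $\omega$ in the roles of both $\epsilon$ and $\Delta$. So the number of infeasible iterations satisfies a bound of the form (11).

Call $i$ *regular* if it is neither the first nor the last iteration, and both $i$ and $i+1$ are feasible. The number of iterations that are not regular is at most two plus twice the number of infeasible ones.

*Two types of regular iteration.* Put $\Delta=R\epsilon$. For regular $i$ define

$$
\gamma_i=\min(f^i-\eta^{i+1},\Delta)\in[\epsilon,\Delta].
$$

Say that $i$ is of

- *type I* if $f^i-\eta^i\ge\gamma_i/4$,
- *type II* if $f^{i+1}\le f^i-\gamma_i/2$.

If $i$ and $i+1$ are both regular and of neither type, then

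$$
\gamma_{i+1}>4(f^{i+1}-\eta^{i+1})>4(f^i-\eta^{i+1}-\gamma_i/2)\ge2\gamma_i.
$$

A run of consecutive such iterations therefore has length at most $1+\log R$. Each maximal run is preceded by an iteration that has a type or is not regular. It remains to count the iterations that have a type.

Classify them by their type (choosing one if both apply), by $y^i$ modulo 2, by the number $\gamma\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\gamma\le\gamma_i<2\gamma$, and by $\lfloor4f^i/\gamma\rfloor$ modulo 21. There are at most $42\cdot2^p(1+\log R)$ classes.

Let $i<k$ lie in one class. Put $b_{ik}=f^k-\ell_i(y^k)$, define $b_{ki}$ likewise, and let $J=b_{ik}+b_{ki}$. By Lemma 3 both terms are nonnegative, and

$$
J\ge b_{ik}\ge f^k-\eta^k.\tag{12}
$$

Lemma 4 in both orders, together with $|f^i-f^k|\le\Delta$, gives

$$
|f^i-f^k|\le4\gamma+KJ/2.\tag{13}
$$

We claim that $J\ge\gamma/(4K)$. For type I this follows from (12).

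For type II, note first that $\eta^k\le f^i-\gamma/2$. If $k=i+1$ this holds by the definition of $\gamma_i$, and if $k>i+1$ it holds because $\eta^k<f^{i+1}$. By the last criterion of the classification, either $|f^i-f^k|<\gamma/4$ or $|f^i-f^k|>5\gamma$. In the first case (12) gives $J\ge\gamma/4$. In the second, (13) gives $J\ge2\gamma/K$. This proves the claim.

The claim and (13) imply $\max(\epsilon,|f^i-f^k|)\le17KJ$. Hence Lemma 2 applies to each class with $\kappa=17K$, and (11) follows.
□

The bound does not involve the number of continuous variables or constraints, or the size of the multipliers. For $p=1$ it is polylogarithmic. So for bounded degree, and $R$ polynomial in $|Y|$, two integer variables are needed before the iteration count can be a power of $|Y|$.

## 4 Worst case examples

From now on $\epsilon$ is fixed with $0<\epsilon\le\frac12$. In each example of this section every NLP$(y)$ is a feasible linear program. Thus **A3** holds and Phase I is never used.

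Each objective has the form $\varphi(y)+x_0$, where $\varphi$ is linear and $x_0\ge0$ is among the bounds defining $X$. Every master problem therefore implies

$$
\eta\ge\varphi(y)+x_0\ge\varphi(y).\tag{14}
$$

**Lemma 5** *For a problem of this form, suppose that $\varphi(0)=0$, $v(0)=\frac12$, and $\varphi(y)\ge1$ for all other $y\in Y$. Then the linear algorithm takes two iterations from any $y^0\ne0$.*

**Proof:**
After the first subproblem UBD $\ge1$. The solution of NLP$(0)$ with $\eta=\frac12$ is feasible in $\mathrm M^0$, and by (14) every other assignment has $\eta\ge1$. Hence $y^1=0$ and UBD becomes $\frac12$. In $\mathrm M^1$, the assignment $0$ is excluded by Lemma 3 and all others by (14).
□

**Theorem 2** *Let $N\ge2$ and $y^0=(N,\tau_N)$. On $\mathrm E_N$ the linear algorithm takes two iterations. The quadratic algorithm takes $N+1$, visiting $(k,\tau_k)$ for $k=N,N-1,\dots,0$.*

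**Proof:**
The first statement is Lemma 5. At $y=(j,\tau_j)$ the subproblem has solution $x=\frac12$ and unique multiplier 1. It generates the cut

$$
x\ge\tfrac12+N\big(y_1^2+y_1-2y_2-(y_1-j)^2\big).\tag{15}
$$

Suppose that the points with $j=N,\dots,k$ have been visited in this order. Then UBD $=k+\tau_k+\frac12$, and the curvature term is $N(y_1-k)^2$.

No assignment with $y_1=j\ge k$ is feasible in the master problem. If $y_2>\tau_j$, then (14) gives $\eta>\mathrm{UBD}$. If $y_2=\tau_j-e$ with $e\ge0$, then (15) gives $x\ge\frac12+2Ne$, so that $\eta\ge\mathrm{UBD}$. In particular the algorithm stops when $k=0$.

Let $k\ge1$. The point $x=0$, $y=(k-1,\tau_{k-1})$, $\eta=\tau_k-1$ is feasible, with master objective $\tau_k-1+N$. Compare it with any other feasible assignment, writing $y_1=k-d$.

If $d=1$, a larger $y_2$ is worse. Lowering $y_2$ by $e\ge1$ forces $x\ge\frac12+N(2e-1)>e$, which is also worse.

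If $d\ge2$, then (15) with $j=k$ gives

$$
y_2+x\ge y_2+\frac x{2N}\ge\tau_k-d(k+\tfrac12).
$$

The master objective then exceeds $\tau_k-1+N$ by at least

$$
(d-1)\big(N(d+1)-k-1\big)-\tfrac d2\ \ge\ (d-1)(Nd-1)-\tfrac d2\ >\ 0.
$$

So the next assignment is $(k-1,\tau_{k-1})$.
□

The Hessian here is exact and constant. The difficulty is that the constraint is violated by only $\frac12$ when $x=0$, so at most $\frac12$ can be gained from its linearization before the bound $x\ge0$ takes over. Its full curvature is nevertheless charged against the step. Integrality then places the next iterate where the same thing happens again.

Every iterate improves the incumbent, so centring the curvature term at the incumbent changes nothing. The exact penalty version in Section 5 of [8] does not help either. Eliminating $x$ gives the objective

$$
y_1+y_2+\big(N(y_1^2+y_1-2y_2)+\tfrac12\big)^+,
$$

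for which that version, with its curvature term, has the same multipliers and equivalent master problems.

For general $p$ we make the algorithm visit all integer points on a piece of a paraboloid, which is the standard extremal set for Andrews' theorem [5]. To control the order of the visits, all but one direction of curvature is hidden in linear constraints. This uses a known folding construction for the square function; compare Ben-Tal and Nemirovski [3] and Yarotsky [16].

**Lemma 6** *Let $s$ be an integer with $|s|\le2^\nu$. The minimum of*

$$
\psi(a)=\sum_{j=0}^\nu2^ja_j-\frac{4^\nu-1}3
$$

*subject to $a\in[0,2^\nu]^{\nu+1}$ and*

$$
a_\nu\ge|s|,\qquad a_{j-1}\ge|a_j-2^{j-1}|\quad(j=1,\dots,\nu)\tag{16}
$$

*is $s^2$.*

**Proof:**
On $[0,\infty)$ define $G_0(a)=a$ and $G_j(a)=2^ja+G_{j-1}(|a-2^{j-1}|)$. By induction, all slopes of $G_j$ lie between 1 and $2^{j+1}-1$. Each $G_j$ is thus increasing, so the minimum is attained with equality throughout (16). Then $a_j$ is an integer in $[0,2^j]$, $a_0^2=a_0$, and $a_j^2=a_{j-1}^2+2^ja_j-4^{j-1}$. Summing gives $\psi(a)=a_\nu^2=s^2$.
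□

Fix $p\ge2$ and $N\ge2$, and let

$$
Y=\{0,\dots,N-1\}^{p-1}\times\{0,\dots,pN^2\}.
$$

Put $c=(1,N,\dots,N^{p-2})$ and

$$
t(y)=\sum_{k<p}c_ky_k,\qquad\varphi(y)=pN^2\,t(y)+y_p,\qquad M=pN^{p+1}.
$$

Let $\nu=\lceil(p-1)\log N\rceil$. For each pair $k<l<p$ introduce continuous variables $a^{kl}\in[0,2^\nu]^{\nu+1}$. The problem is

$$
\mathrm E_{p,N}\left\{\begin{array}{ll}\min&\varphi(y)+x_0\\ \text{subject to}&M\Big(t(y)^2+\sum\limits_{k<l<p}\psi(a^{kl})-\|c\|_2^2\,y_p\Big)+\tfrac12\le x_0\\ &a^{kl}\text{ satisfies (16) with }s=c_ky_l-c_ly_k\quad(k<l<p)\\ &0\le x_0\le pN^2M\|c\|_2^2+1,\quad y\in Y.\end{array}\right.
$$

Each inequality in (16) is written as two linear constraints. For fixed $p$, the problem has one convex quadratic constraint and $O(\log N)$ linear constraints and continuous variables. Its coefficients have $O(\log N)$ bits, and $R$ can be taken polynomial in $N$.

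**Theorem 3** *There is a starting point for $\mathrm E_{p,N}$ from which the linear algorithm takes two iterations and the quadratic algorithm takes at least*

$$
N^{p-1}\ \ge\ \Big(\frac{|Y|}{p+1}\Big)^{\frac{p-1}{p+1}}.
$$

*This holds for every choice of the sets $I^i$ and every way of breaking ties. Hence the exponent in Theorem 1 cannot be reduced for the quadratic algorithm, even when $D=2$.*

**Proof:**
Let $\pi(y)=\sum_{k<p}y_k^2$. Lagrange's identity states that

$$
t(y)^2+\sum_{k<l<p}(c_ky_l-c_ly_k)^2=\|c\|_2^2\,\pi(y).
$$

With Lemma 6 it gives

$$
v(y)=\varphi(y)+\Big(M\|c\|_2^2\big(\pi(y)-y_p\big)+\tfrac12\Big)^+.\tag{17}
$$

Put $T=N^{p-1}-1$. For $0\le j\le T$, call the set of assignments with $t(y)=j$ *column $j$*. Its members differ only in $y_p$, and exactly one of them, $P_j$, has $y_p=\pi(y)$. Call an assignment *low* if $y_p\le\pi(y)$.

Since $\pi+1\le pN^2$ on $Y$, the values $v(P_j)=\varphi(P_j)+\frac12$ increase by at least 1 with each $j$, and all are less than $M$. By (17), every other low assignment has value greater than $M$.

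At a low assignment $y^i$, the optimal $x_0$ lies strictly between its bounds. The quadratic constraint therefore has multiplier 1, and

$$
q^i(z)=M\big(t(y)-t(y^i)\big)^2,\qquad\frac{\partial\ell_i}{\partial y_p}=1-M\|c\|_2^2<0.\tag{18}
$$

Start from $P_T$. Lemma 5 gives the statement about the linear algorithm. For the quadratic algorithm we show that after each subproblem the following holds for some $k$:

> All assignments visited so far are low. The points $P_j$ visited are exactly $P_T,\dots,P_k$. The current assignment $y^i$ lies in column $k$ or $k-1$.

This is true initially with $k=T$. Suppose it is true at iteration $i$. Then UBD $=v(P_k)$.

Every column $j\ge k$ is excluded from the master problem. Its low assignments have $\eta\ge v(P_j)$, by Lemma 3 and (18) at the iteration that visited $P_j$. Its other assignments have $\eta\ge\varphi(P_j)+1$, by (14).

Suppose $k\ge1$, and let $d=t(y^i)-(k-1)\in\{0,1\}$. The solution of NLP$(P_{k-1})$, with $\eta=v(P_{k-1})$, is feasible in $\mathrm M^i$. Its master objective is

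$$
v(P_{k-1})+Md^2<M+Md^2.
$$

An assignment in a column below $k-1$ has master objective at least $M(d+1)^2\ge M+Md^2$. An assignment in column $k-1$ that is not low has master objective at least $\varphi(P_{k-1})+1+Md^2$. Neither can be optimal. So $y^{i+1}$ is a low assignment in column $k-1$, and the statement holds again, with $k-1$ in place of $k$ if $y^{i+1}=P_{k-1}$.

The algorithm is finite and cannot stop while $k\ge1$. It therefore visits all $N^{p-1}$ points $P_j$. Finally $|Y|=N^{p-1}(pN^2+1)\le(p+1)N^{p+1}$.
□

A similar mechanism produces complete enumeration with zero–one variables. Let $Y=\{0,1\}^p$, $t(y)=\sum_k2^{k-1}y_k$ and $U=2^p-1$. Using Glover's linearization [10] of the products $y_kt(y)$, define

$$
\mathrm B_p\left\{\begin{array}{ll}\min&t(y)+x_0\\ \text{subject to}&t(y)^2-\sum\limits_{k=1}^p2^{k-1}x_k+\tfrac12\le x_0\\ &x_k\le Uy_k,\quad x_k\le t(y)\qquad(k=1,\dots,p)\\ &x\in[0,1]\times[0,U]^p,\quad y\in Y.\end{array}\right.
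$$

**Theorem 4** *From $y^0=(1,\dots,1)$, the linear algorithm solves $\mathrm B_p$ in two iterations and the quadratic algorithm visits all $2^p$ assignments.*

**Proof:**
Each subproblem has the solution $x_k=y_kt(y)$, $x_0=\frac12$, and the quadratic constraint has multiplier 1. So $v(y)=t(y)+\frac12$, Lemma 5 applies, and $q^i(z)=(t(y)-t(y^i))^2$.

Suppose that the assignments with $t=U,\dots,j$ have been visited in this order, where $j\ge1$. By Lemma 3, every feasible point of the master problem has $t(y)=j-d$ with $d\ge1$. For $d=1$, the subproblem solution with $\eta=j-\frac12$ is feasible and has master objective $j+\frac12$. For $d\ge2$, the master objective is at least $j-d+d^2\ge j+2$. The next assignment therefore has $t=j-1$.
□

## 5 Nonpolynomial problems

Theorem 1 holds for the linear algorithm on all problems satisfying **A1** to **A4**. For the quadratic algorithm it relies on (10), which ties the Hessian at a point to the behaviour of the function elsewhere. Without such a link, the Hessians at the integer points can be prescribed almost freely while the function stays close to a linear one.

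Let $Y$ be any box. Put $c_1=1$ and $c_{k+1}=c_k(N_k+1)$, so that $c\cdot y$ maps $Y$ bijectively onto $\{0,\dots,T\}$, where $T=|Y|-1$. Let $y^i$ be the point with $c\cdot y^i=T-i$. For $i<T$ define

$$
d^i=y^{i+1}-y^i,\qquad H_i=cc^T+I-\frac{d^i(d^i)^T}{\|d^i\|_2^2}.
$$

Since $c\cdot d^i=-1$, the matrix $H_i$ is positive definite and $H_id^i=-c$. Hence $y^{i+1}$ is the unique minimizer of

$$
c\cdot y+\tfrac12(y-y^i)^TH_i(y-y^i).\tag{19}
$$

For $\theta>0$ consider the convex real analytic function

$$
f_\theta(y)=c\cdot y+\theta\sum_{j<T}\sqrt{\theta^2+(y-y^j)^TH_j(y-y^j)}.
$$

**Theorem 5** *For every box $Y$ and all sufficiently small $\theta>0$, the pure integer problem $\min\{f_\theta(y):y\in Y\}$ admits $R=|Y|/\epsilon$. From $y^0$, the linear algorithm takes two iterations and the quadratic algorithm visits every point of $Y$.*

**Proof:**
As $\theta\to0$, we have $f_\theta(y)\to c\cdot y$ and $\nabla f_\theta(y)\to c$ on $Y$. This gives the value of $R$. At $y^i$ with $i<T$, the term $j=i$ of $f_\theta$ has Hessian exactly $H_i$, and the other terms have Hessians of order $\theta$. So $\nabla^2f_\theta(y^i)\to H_i$.

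Suppose the quadratic algorithm has visited $y^0,\dots,y^i$ in this order, where $i<T$. For each $y\in Y$, the least $\eta$ allowed by the cuts tends to $c\cdot y$, while UBD tends to $c\cdot y^i$. As $\epsilon\le\frac12$, the assignment $y^{i+1}$ is feasible for small $\theta$. The corresponding master objective tends to (19), so $y^{i+1}$ is the unique optimal assignment for small $\theta$. Only finitely many such conditions arise, and one $\theta$ satisfies them all.

For small $\theta$, the first master problem of the linear algorithm selects $y=0$. The gradient at $0$ has positive components, so the cut there gives $\eta\ge f_\theta(0)$ on all of $Y$. The second master problem is therefore infeasible.
□

For fixed $p$ and $R$ polynomial in $|Y|$, the two algorithms can now be compared over all boxes, up to powers of $\log|Y|$.

| Problem functions | Linear algorithm | Quadratic algorithm |
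|---|---|---|
| Convex polynomials of degree at most a fixed $D\ge2$ | at most $\lvert Y\rvert^{(p-1)/(p+1)}$ | $\lvert Y\rvert^{(p-1)/(p+1)}$, attained |
| Smooth convex functions | at most $\lvert Y\rvert^{(p-1)/(p+1)}$ | $\lvert Y\rvert$, attained |

The curvature term thus does not lower the worst case exponent in the first class, and strictly raises it in the second. These are worst case statements with prescribed starting points, and they do not predict typical behaviour. We have not determined the correct power of the logarithm in (11), nor whether the exponent for $p\ge3$ can be attained with a number of constraints independent of $|Y|$.
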